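# A Short Proof of Consistency for Shape-Constrained Regression using Sum of Squares Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract**

Curmei and Hall fit polynomials to data under sum of squares constraints that certify convexity, or bounds on the partial derivatives, over a box. Their main theorem states that the resulting estimators are strongly consistent. We give a short, self-contained proof in two steps. First, a truncated Gaussian convolution produces a feasible polynomial close to the regression function, together with its certificate. Second, a single compactness argument covers both shapes: every subsequential limit of the estimators has risk at most the noise variance, and so equals the regression function. The proof uses no Positivstellensatz, no covering argument and no earlier consistency theorem. It lets the sample size and both degrees grow jointly, requires no smoothness in the convex case, and gives convergence on the whole box in the bounded-derivative case.

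**Keywords:** Polynomial regression, convex regression, consistent estimators, sum of squares polynomials

**AMS classification:** 90C23, 62J02, 62G20

## 1 Introduction

Suppose that a response $Y\in\mathbb R$ is a noisy value of an unknown function $f$ at a feature vector $X$, and that $X$ ranges over a box

$$B=[l_1,u_1]\times\dots\times[l_n,u_n],\qquad l_i<u_i .$$

Given observations $(X_1,Y_1),\dots,(X_m,Y_m)$, one estimates $f$ by minimizing the loss

$$L_m(g):=\frac1m\sum_{i=1}^m\big(Y_i-g(X_i)\big)^2$$

over a subset of $P_{n,d}$, the space of polynomials in $n$ variables of degree at most $d$. Curmei and Hall [1] study this problem when $f$ is known to have one of two shapes.

**Definition 1** (Convexity over a box). A function $f$ is convex over $B$ if its restriction to every segment in $B$ is convex. For a polynomial $g$, this means that the Hessian $H_g$ is positive semidefinite on $B$.

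**Definition 2** ($K$-bounded derivatives over a box). Let $K=(K_1^-,K_1^+,\dots,K_n^-,K_n^+)$ consist of real numbers with $K_i^-<K_i^+$. A continuously differentiable function $f$ has $K$-bounded derivatives over $B$ if $K_i^-\le\partial_if\le K_i^+$ on $B$ for every $i$.

In [1], these shapes are enforced by sum of squares (sos) certificates of degree $2r$, which turns the fit into a semidefinite program. The main result there, Theorems 3.1 and 3.2, is that the fitted polynomials converge almost surely to $f$ as $d,m,r\to\infty$, uniformly on compact subsets of the interior of $B$. The purpose of this paper is to prove that result more simply.

### 1.1 Literature Review

Three lines of work are close to this paper.

The first is the existing proof and its sources. The proof in [1] passes through intermediate estimators, defined with exact shape constraints. The Positivstellensätze of Putinar [7] and of Scherer and Hol [9] are used to show that the sos estimators converge to these as $r\to\infty$. The intermediate estimators are then analyzed by combining Bernstein approximation with the argument of Lim and Glynn [6] for convex least squares. That argument bounds the contribution of a boundary layer, controls the noise over an $\epsilon$-net, and converts empirical error into uniform error with a partition. Seijo and Sen [10] give another consistency proof for convex least squares. We keep one device from [1, 6], namely bounding a convex function by its values near the corners and the center of a box.

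The journal version [2] of [1] also obtains consistency at each fixed level of its hierarchy, for convex and for monotone functions. It shows along the way that polynomials with an sos Hessian are dense among those convex over a box. That density statement, essentially our Theorem 2.1(i), is therefore due to Curmei and Hall. We know [2] only through its abstract, and all numbering and detailed comparisons refer to [1].

The second line of work proves consistency by compactness and a one-sided law of large numbers. The method goes back to Wald [12]. It is used for log-concave densities in [3], and is developed for general constrained estimators by Royset and Wets [8]. The least squares corollary in [8] assumes an equi-upper-semicontinuous class that is bounded below at one point. The convex functions on a box have neither property, so we derive compactness from the loss.

The third line of work concerns sos approximation. Convolving with a Gaussian and truncating a power series is Weierstrass's original proof of his approximation theorem. Gribling, de Klerk and Vera [4] replace the Gaussian kernel by the square of a polynomial and absorb the error through its coefficients, in order to obtain degree bounds in Putinar's theorem on the cube. Lasserre and Netzer [5] make a nonnegative polynomial sos by adding small multiples of even monomials. We apply these ideas to the derivatives of the approximant.

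### 1.2 Outline and Contributions

Section 2 defines the estimators and states that their feasible sets come arbitrarily close to $f$ (Theorem 2.1). Section 3 states that functions of the right shape converge to $f$ whenever they asymptotically fit the data as well as $f$ does (Lemma 3.3). Consistency follows from these two facts in a few lines. They are proved in Appendices A and B.1.

Two choices account for the simplification. We compare the estimator with one fixed feasible polynomial, which removes the intermediate estimators and the separate limit in $r$. We also pass to the limit in the nonnegative loss itself, before expanding the square. Sample points near the boundary can then be discarded, and the noise is tested against only one function, the limit. Apart from elementary calculus, convexity and integration, we use the strong law of large numbers, the Arzelà–Ascoli theorem, and two textbook facts about entire functions.

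The hypotheses of [1] allow $X$ to fall on $\partial B$ with positive probability, although Step 1 of its Appendix C.3 uses that this probability is zero. We cover the remaining case with one further lemma (Lemma 3.4). Appendix C gives an example showing that the standing sample size condition of [1] cannot be dropped in that case.

## 2 Sum of Squares Approximations

### 2.1 Review of Sum of Squares Polynomials

A symmetric polynomial matrix is *sos* if it equals $V^TV$ for some real polynomial matrix $V$. Polynomials are the $1\times1$ case. The sos matrices of a given size form a convex cone. This cone contains the product of any sos polynomial with a constant positive semidefinite matrix.

Let $b_i(x)=(u_i-x_i)(x_i-l_i)$. We write $\mathcal Q_r$ for the cone of matrices

$$S_0+b_1S_1+\dots+b_nS_n,\qquad S_0,\dots,S_n\ \text{ sos of degree at most }2r,\tag{1}$$

the size being clear from the context, and we set $\mathcal Q=\bigcup_r\mathcal Q_r$. Every member of $\mathcal Q$ is positive semidefinite on $B$.

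### 2.2 The Estimators and Their Feasible Sets

The feasible sets of problems (7) and (8) of [1] are

$$\mathcal G_{d,r}=\{g\in P_{n,d}: H_g\in\mathcal Q_r\},$$

$$\mathcal H_{d,r}=\{h\in P_{n,d}: K_i^+-\partial_ih\in\mathcal Q_r\text{ and }\partial_ih-K_i^-\in\mathcal Q_r\text{ for all }i\}.$$

They are nonempty for $d\ge1$ and increase with $d$ and $r$.

**Definition 3.** The estimator $\tilde g_{m,d,r}$ is any member of $\mathcal G_{d,r}$ whose loss $L_m$ is within $1/m$ of the infimum over $\mathcal G_{d,r}$. The estimator $\tilde h_{m,d,r}$ is defined in the same way from $\mathcal H_{d,r}$.

This includes the exact minimizers used in [1]. Our results hold for all choices at once, so existence and uniqueness of minimizers play no role.

**Theorem 2.1.** *Let $\epsilon>0$.*

*(i) If $f$ is continuous and convex over $B$, there is a polynomial $p$ with $\sup_B|p-f|\le\epsilon$ whose Hessian is sos. In particular, $p\in\mathcal G_{d,r}$ for all large $d$ and $r$.*

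*(ii) If $f$ has $K$-bounded derivatives over $B$, there is a polynomial $p$ with $\sup_B|p-f|\le\epsilon$ such that $p\in\mathcal H_{d,r}$ for all large $d$ and $r$.*

Appendix A contains the proof. An increasing affine change of each coordinate preserves degrees and certificates, and only rescales $K$. In the proofs we therefore take $B=[-1,1]^n$ and $b_i=1-x_i^2$.

## 3 Consistency of the Sum of Squares-Based Estimators

The following assumptions hold in the sampling model of [1, Section 3].

**Assumption 1.** The pairs $(X_i,Y_i)$ are independent copies of a pair $(X,Y)$ with values in $B\times\mathbb R$.

**Assumption 2.** $\mathbb P(X\in U)>0$ for every nonempty open set $U\subseteq\operatorname{int}B$.

**Assumption 3.** $Y=f(X)+\nu$, where $f$ is continuous on $B$, $E[\nu\mid X]=0$ and $\sigma^2:=E[\nu^2]<\infty$.

There is also a standing assumption in [1] that $m$ is large enough for the loss to be strictly convex on $P_{n,d}$; see Section 2.3 and Appendix B there. We keep only its consequence

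$$m\ge\dim P_{n,d}.\tag{2}$$

Below, "$d,m,r\to\infty$" means $\min(d,m,r)\to\infty$.

**Theorem 3.1.** *Let Assumptions 1–3 hold and let $f$ be convex over $B$. Almost surely, for every compact set $C\subset\operatorname{int}B$,*

$$\sup_{x\in C}|\tilde g_{m,d,r}(x)-f(x)|\to0$$

*as $d,m,r\to\infty$ subject to (2). If $\mathbb P(X\in\partial B)=0$, condition (2) can be omitted.*

**Theorem 3.2.** *Let Assumptions 1–3 hold and let $f$ have $K$-bounded derivatives over $B$. Almost surely,*

$$\sup_{x\in B}|\tilde h_{m,d,r}(x)-f(x)|\to0$$

*as $d,m,r\to\infty$, whether or not (2) holds.*

**Remark 3.1.** These statements contain Theorems 3.1 and 3.2 of [1]. The first of those also assumes that $f$ is twice continuously differentiable, and the second concludes only on compact subsets of $\operatorname{int}B$. The joint limit includes the iterated one, in which $r$, then $m$, then $d$ tends to infinity.

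For $D\subseteq B$, write

$$L_m^D(g):=\frac1m\sum_{i\le m:\ X_i\in D}\big(Y_i-g(X_i)\big)^2,\qquad \sigma_D^2:=E[\nu^2\,\mathbf 1(X\in D)].$$

The next two lemmas hold under Assumptions 1–3 and are proved in Appendix B. The second is needed only for Theorem 3.1, and only when $\mathbb P(X\in\partial B)>0$.

**Lemma 3.3.** *Almost surely, the following holds for all sequences of integers $m_k\to\infty$ and of functions $g_k:B\to\mathbb R$. Suppose that either*

*(i) $D=\operatorname{int}B$ and the $g_k$ are convex, or*

*(ii) $D=B$ and the $g_k$ have a common Lipschitz constant.*

*If $\limsup_kL^D_{m_k}(g_k)\le\sigma_D^2$, then $g_k\to f$ uniformly on compact subsets of $D$.*

**Lemma 3.4.** *Let $d(m)$ be the largest $d$ satisfying (2). Almost surely,*

$$\liminf_{m\to\infty}\ \inf_{p\in P_{n,d(m)}}L_m^{\partial B}(p)\ \ge\ \sigma_{\partial B}^2 .$$

*Proof of Theorems 3.1 and 3.2.* Fix an outcome for which both lemmas hold and $L_m(f)\to\sigma^2$. Take any sequence $d_k,m_k,r_k\to\infty$ allowed by the theorem in question, and let $g_k$ be the corresponding estimators.

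Given $\epsilon>0$, the polynomial $p$ of Theorem 2.1 is feasible for all large $k$. For such $k$, the triangle inequality gives

$$L_{m_k}(g_k)\le L_{m_k}(p)+\frac1{m_k}\le\Big(\sqrt{L_{m_k}(f)}+\epsilon\Big)^2+\frac1{m_k}.$$

Since $\epsilon$ is arbitrary,

$$\limsup_kL_{m_k}(g_k)\le\sigma^2.\tag{3}$$

Functions with $K$-bounded derivatives share a Lipschitz constant, so Lemma 3.3(ii) gives Theorem 3.2.

For Theorem 3.1, we have $\liminf_kL^{\partial B}_{m_k}(g_k)\ge\sigma^2_{\partial B}$. This is trivial if $\mathbb P(X\in\partial B)=0$, and follows from Lemma 3.4 under (2). Subtracting it from (3) gives the hypothesis of Lemma 3.3(i). □

**Remark 3.2.** The certificate in Theorem 2.1(i) has $S_1=\dots=S_n=0$. If the degree bound in (1) is imposed only on $S_1,\dots,S_n$, the same proof therefore gives Theorem 3.1 for every fixed $r\ge0$. Monotonicity constraints with infinite entries in $K$ lie outside Theorem 3.2 of [1], and we do not treat them.

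## A Proof of Theorem 2.1

We use two standard facts. First, if entire functions converge uniformly on bounded subsets of $\mathbb C^n$, then the limit is entire and all derivatives converge in the same sense. Second (Cauchy's estimate), if a polynomial matrix $\sum_\alpha A_\alpha x^\alpha$ has norm at most $\delta$ on $\{x\in\mathbb C^n:\max_i|x_i|\le R\}$, then $\|A_\alpha\|\le\delta R^{-|\alpha|}$. Norms of vectors are Euclidean, and norms of matrices are operator norms.

### A.1 A truncated Gaussian convolution

Fix $\tau>0$ and let $Z$ be a standard Gaussian vector in $\mathbb R^n$. Let $G$ be a measurable function on $\mathbb R^n$ of at most linear growth, whose values are real numbers or real symmetric matrices. For $x\in\mathbb C^n$, put

$$w=\frac{x^TZ}{2\tau}-\frac{x^Tx}{4\tau^2},\qquad e_k=\sum_{j=0}^k\frac{w^j}{j!},$$

$$TG(x)=E\big[G(\tau Z)\,e^{2w}\big],\qquad T_kG(x)=E\big[G(\tau Z)\,e_k^2\big].$$

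Each $T_kG$ is a real polynomial, or polynomial matrix, in $x$. We need three properties.

**(a)** *$T_kG\to TG$ uniformly on bounded subsets of $\mathbb C^n$, and hence so do all derivatives.* On such a set, $|w|\le c(1+\|Z\|)$ for a constant $c$. Thus $\sup_x|e_k^2-e^{2w}|$ tends to zero for each $Z$ and is at most $2e^{2c(1+\|Z\|)}$. Dominated convergence applies.

**(b)** *$TG(x)=E[G(x+\tau Z)]$ for real $x$.* This is a shift of the Gaussian density. It shows that $T$ fixes constants. It also shows that if $G$ is scalar and $\Lambda$-Lipschitz, then $|TG-G|\le\Lambda\tau\sqrt n$ on $\mathbb R^n$ and $\partial_iTG=T\partial_iG$, where $\partial_iG$ is defined almost everywhere. The identities extend to $\mathbb C^n$ because both sides are entire.

**(c)** *If $G\succeq0$ almost everywhere, then $T_kG$ is sos.* Write $e_k=a(Z)^Tz(x)$, where $z(x)$ is a vector of monomials. Then $T_kG=(z\otimes I)^TW(z\otimes I)$, with the constant matrix $W=E[a(Z)a(Z)^T\otimes G(\tau Z)]\succeq0$.

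The operator $T_k$ produces sums of squares, while $T$ commutes with differentiation. The following lemma bridges the gap between them.

**Lemma A.1.** *Let $G\succeq0$ almost everywhere, and let $M_k$ be real symmetric polynomial matrices converging to $TG$ uniformly on bounded subsets of $\mathbb C^n$. Then there are polynomials $\rho_k=\sum_\alpha c_{k,\alpha}x^{2\alpha}$, with all $c_{k,\alpha}\ge0$, such that $M_k+\rho_kI$ is sos and $\sum_\alpha c_{k,\alpha}n^{|\alpha|}\to0$.*

*Proof.* Write $M_k-T_kG=\sum_\alpha A_\alpha x^\alpha$ and $a_\alpha=\|A_\alpha\|$. By (a), the supremum $\delta_k$ of the norm of this matrix over $\max_i|x_i|\le2n$ tends to zero. Cauchy's estimate gives $\sum_\alpha a_\alpha n^{|\alpha|}\le2^n\delta_k\to0$. Moreover,

$$A_\alpha x^\alpha+a_\alpha\frac{1+x^{2\alpha}}2I=\frac{(1+x^\alpha)^2}4(a_\alpha I+A_\alpha)+\frac{(1-x^\alpha)^2}4(a_\alpha I-A_\alpha)$$

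is sos. Summing over $\alpha$ and using (c), we can take $\rho_k=\sum_\alpha a_\alpha(1+x^{2\alpha})/2$. □

### A.2 The two shape constraints

*Proof of Theorem 2.1(i).* The function $f$ is the supremum of its affine minorants. By compactness, it is uniformly close on $B$ to a maximum of finitely many affine functions $\ell_1,\dots,\ell_J$. For $\lambda>0$, this maximum is within $(\log J)/\lambda$ of

$$F=\lambda^{-1}\log\sum_{j}e^{\lambda\ell_j},$$

which is smooth and convex on $\mathbb R^n$, with bounded gradient and Hessian. By (b), we can thus choose $F$ and then $\tau$ so that $\sup_B|TF-f|<\epsilon$.

By (a) and (b), $H_{T_kF}\to H_{TF}=TH_F$. Apply Lemma A.1 with $G=H_F$ and $M_k=H_{T_kF}$, and set

$$q_k=\sum_\alpha c_{k,\alpha}\|x\|^{2|\alpha|+2}.$$

Since $\|x\|^2\le n$ on $B$, we have $q_k\to0$ uniformly on $B$. With $s=|\alpha|$, the Hessian of $\|x\|^{2s+2}$ is

$$(2s+2)\|x\|^{2s}I+4s(s+1)\|x\|^{2s-2}xx^T,$$

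the second term being absent when $s=0$. This matrix remains sos after subtracting $x^{2\alpha}I$, because $\|x\|^{2s}$ is a sum of squared monomials, one of which is $x^{2\alpha}$. Hence

$$H_{T_kF+q_k}=(M_k+\rho_kI)+(H_{q_k}-\rho_kI)$$

is sos. Take $p=T_kF+q_k$ with $k$ large. □

*Proof of Theorem 2.1(ii).* After subtracting a linear function, we may assume that $K_i^\pm=\pm\kappa_i$ with $\kappa_i>0$. Let $\pi:\mathbb R^n\to B$ clip each coordinate to $[-1,1]$, and put $F=\theta\,(f\circ\pi)$ with $0<\theta<1$. Then $F$ is Lipschitz, and $|\partial_iF|\le\theta\kappa_i$ almost everywhere. Choose $\theta$ and then $\tau$ so that $\sup_B|TF-f|<\epsilon$.

For each $i$ and each sign, apply Lemma A.1 with $G=\theta\kappa_i\pm\partial_iF$ and $M_k=\theta\kappa_i\pm\partial_iT_kF$, as (a) and (b) permit. Then

$$\kappa_i\pm\partial_iT_kF=(M_k+\rho_k)+\Big((1-\theta)\kappa_i-\sum_\alpha c_{k,\alpha}\Big)+\sum_\alpha c_{k,\alpha}(1-x^{2\alpha}).$$

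The first term is sos. The second is a positive constant for large $k$. The third lies in $\mathcal Q$, by induction on $|\alpha|$ from the identity

$$1-x_j^2x^{2\beta}=(1-x^{2\beta})+x^{2\beta}(1-x_j^2).$$

Take $p=T_kF$ with $k$ large. □

## B Proofs of Lemmas 3.3 and 3.4

### B.1 A good fit forces convergence

*Proof of Lemma 3.3.* Write $E_m\varphi=\frac1m\sum_{i\le m}\varphi(X_i,Y_i)$. The continuous functions with compact support in $B\times\mathbb R$ have a countable subset that is dense in the supremum norm. Applying the strong law to that subset, as in [11], we find that almost surely

$$E_m\varphi\to E[\varphi(X,Y)]\quad\text{for all continuous }\varphi\text{ with compact support in }B\times\mathbb R.\tag{4}$$

Fix such an outcome. The rest of the proof is deterministic.

**Step 1: every nonempty open set $U\subseteq\operatorname{int}B$ contains points $z_k$ with $g_k(z_k)$ bounded.** By Assumption 2, there is a continuous $\varphi$ with values in $[0,1]$, compact support in $U\times\mathbb R$, and $E[\varphi(X,Y)]>0$. Let $t$ bound $|y|$ on its support. Writing $a_+=\max(a,0)$, we have

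$$L^D_{m_k}(g_k)\ge\Big(\inf_U|g_k|-t\Big)_+^2\,E_{m_k}\varphi .$$

The left side is bounded and $E_{m_k}\varphi$ has a positive limit. Hence $\inf_U|g_k|$ is bounded.

**Step 2: the $g_k$ are uniformly bounded and uniformly Lipschitz on each compact subset of $D$.** In case (ii), this is immediate from Step 1. In case (i), let $0<\eta<1/3$ and $B_\eta=[-1+\eta,1-\eta]^n$.

Apply Step 1 to the $2^n$ open cubes of side $\eta$ in the corners of $B$. Any choice of one point from each cube has convex hull containing $B_\eta$. Indeed, for any vector $a$, the point $z$ in a corner with the signs of $a$ satisfies

$$a^Tz\ge(1-\eta)\sum_i|a_i|=\max_{x\in B_\eta}a^Tx.$$

By convexity, the $g_k$ are therefore uniformly bounded above on $B_\eta$.

Next take $z_k\in(-\eta/2,\eta/2)^n$ from Step 1. For $x\in B_{2\eta}$, we have $2z_k-x\in B_\eta$ and

$$g_k(x)\ge2g_k(z_k)-g_k(2z_k-x).$$

So $|g_k|\le M$ on $B_{2\eta}$, with $M$ independent of $k$. Finally, a segment in $B_{3\eta}$ can be prolonged by $\eta$ at either end within $B_{2\eta}$. Slopes of a convex function increase along a line, so each $g_k$ is $(2M/\eta)$-Lipschitz on $B_{3\eta}$.

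**Step 3: every subsequential limit equals $f$.** By Step 2 and the Arzelà–Ascoli theorem, each subsequence has a further subsequence converging to a continuous function $g$, uniformly on compact subsets of $D$. It suffices to show that $g=f$.

Let $\varphi$ be continuous with values in $[0,1]$ and compact support in $D\times\mathbb R$. Along the subsequence, $\varphi(x,y)(y-g_k(x))^2$ converges uniformly to $\varphi(x,y)(y-g(x))^2$. Applying (4) to the latter function, extended by zero, gives

$$E\big[\varphi(X,Y)(Y-g(X))^2\big]=\lim_kE_{m_k}\big[\varphi(x,y)(y-g_k(x))^2\big]\le\limsup_kL^D_{m_k}(g_k)\le\sigma_D^2 .$$

Let $\varphi$ increase to the indicator of $D\times\mathbb R$. Monotone convergence yields $E[(Y-g(X))^2\mathbf 1(X\in D)]\le\sigma_D^2$. In particular, $(g-f)(X)\mathbf 1(X\in D)$ is square integrable. Since $E[\nu\mid X]=0$, expanding the square gives

$$\sigma_D^2+E\big[(g(X)-f(X))^2\,\mathbf 1(X\in D)\big]\le\sigma_D^2 .$$

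By continuity and Assumption 2, $g=f$ on $D$. □

### B.2 Mass on the boundary

Under (2), polynomials have only $o(m)$ degrees of freedom on $\partial B$, which is too few to fit the noise there.

*Proof of Lemma 3.4.* Let $V_m\subseteq\mathbb R^m$ be the space of vectors $\big(u(X_i)\mathbf 1(X_i\in\partial B)\big)_{i\le m}$ with $u\in P_{n,d(m)}+\mathbb Rf$. On each of the $2n$ facets of $B$, a polynomial depends on only $n-1$ variables. Also, (2) gives $(d(m)+1)^n\le n!\,m$. Hence

$$\dim V_m\le N_m:=1+2n\,(d(m)+1)^{n-1}=O(m^{1-1/n}).$$

Let $\Pi$ be the orthogonal projector onto $V_m$, which depends only on $X_1,\dots,X_m$. Let $\boldsymbol\nu\in\mathbb R^m$ have entries $\nu_i=Y_i-f(X_i)$. If $v\in V_m$ corresponds to $u=p-f$, then

$$m\big(L_m^{\partial B}(p)-L_m^{\partial B}(f)\big)=\|v\|^2-2v^T\Pi\boldsymbol\nu\ge-\|\Pi\boldsymbol\nu\|^2 .$$

As $L_m^{\partial B}(f)\to\sigma^2_{\partial B}$ almost surely, it remains to show that $\|\Pi\boldsymbol\nu\|^2/m\to0$ almost surely.

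Fix a positive integer $t$ and put

$$\xi_i=\nu_i\mathbf 1(|\nu_i|\le t)-E[\nu_i\mathbf 1(|\nu_i|\le t)\mid X_i].$$

Given the feature vectors, the $\xi_i$ are independent, centered and bounded by $2t$. Let $R_m=\sum_{i\ne j}\Pi_{ij}\xi_i\xi_j$. Since $\sum_{i,j}\Pi_{ij}^2=\operatorname{tr}\Pi\le N_m$, we have

$$\|\Pi\xi\|^2\le(2t)^2N_m+R_m,\qquad E[R_m^2]\le2(2t)^4N_m .$$

Thus $\sum_mE[(R_m/m)^2]<\infty$, and so $\|\Pi\xi\|^2/m\to0$ almost surely.

Finally, $\|\Pi\boldsymbol\nu\|\le\|\Pi\xi\|+\|\boldsymbol\nu-\xi\|$, and $\nu_i-\xi_i$ is $\nu_i\mathbf 1(|\nu_i|>t)$ minus its conditional mean. The strong law therefore gives, almost surely,

$$\limsup_m\|\Pi\boldsymbol\nu\|^2/m\le E[(\nu_1-\xi_1)^2]\le E[\nu^2\mathbf 1(|\nu|>t)].$$

Let $t\to\infty$. □

## C The Sample Size Condition in Theorem 3.1

This appendix is not used in the proofs above. It shows that Theorem 3.1 would be false if mass on the boundary were allowed and (2) were dropped.

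**Proposition C.1.** *Let $B=[-1,1]^3$ and $f=0$, and let $\nu$ be standard Gaussian and independent of $X$. Let the law of $X$ be the equal mixture of the uniform laws on $B$ and on the circle $\Gamma=\{x_1^2+x_2^2=1,\ x_3=1\}$. Almost surely, there are integers $d_m,r_m\to\infty$, depending on the sample, such that $\tilde g_{m,d_m,r_m}$ does not converge uniformly to $f$ on $C=[-\frac12,\frac12]^3$.*

*Proof.* Let $I_m=\{i\le m:X_i\in\Gamma\}$. Almost surely, each $X_i$ with $i\in I_m$ is a vertex of the convex hull of the distinct points $X_1,\dots,X_m$. So some affine function $\ell_i$ equals $1$ at $X_i$ and takes values in $[0,1)$ at the other points. The Hessian of $\ell_i^{2k}$ is sos, and the vector of its values on the sample tends to the $i$th unit vector as $k\to\infty$.

Take $d_m=r_m=2k$, with $k\ge m$ to be chosen. Write $g=\tilde g_{m,2k,2k}$ and $s_i=Y_i-g(X_i)$. Comparison with the zero polynomial gives $\sum_is_i^2\le\sum_iY_i^2+1$, whatever the value of $k$. The polynomial $g+\sum_{i\in I_m}(s_i)_+\ell_i^{2k}$ is feasible, and it lowers the sum of squared residuals by $\sum_{i\in I_m}(s_i)_+^2+o(1)$ as $k\to\infty$. By Definition 3, we can therefore fix $k$ so that $\sum_{i\in I_m}(s_i)_+^2\le2$.

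Adding a constant to $g$ also preserves feasibility, so $|\frac1m\sum_is_i|\le m^{-1/2}$. Hence $\frac1m\sum_ig(X_i)\to0$ as $m\to\infty$.

Suppose that $\delta_m:=\sup_C|g|\to0$. Convexity gives $g(x)\ge2g(x/2)-g(0)\ge-3\delta_m$ on $B$. Since also $g(X_i)\ge Y_i-(s_i)_+$, we obtain

$$\frac1m\sum_{i\le m}g(X_i)\ \ge\ \frac1m\sum_{i\in I_m}(Y_i)_+-\sqrt{2/m}-3\delta_m\ \longrightarrow\ \tfrac12E[\nu_+]>0,$$

a contradiction. □
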